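\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Ball}{\mathbb{B}}
\DeclareMathOperator{\vol}{vol}

\title{Latent Processes Identification From Volume and Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive learning can recover the latent variables of a time series together with the relations that drive them. Huang, Wang, Zhao and Zheng state this as a theorem: on a convex latent space, and for any norm, minimizers of the contrastive objective identify the latent process up to an affine map. A proof has two tasks: (i) to show that a distance-preserving encoder is affine, which earlier proofs delegate to theorems of Mazur--Ulam type; (ii) to show that the learned prediction is the encoding of the true one, which the original proof builds into its model. We give a short, self-contained proof based on the fact that a map which does not increase distances does not increase volume. The first task becomes a single variance identity, and the second a packing argument. No derivative, surjectivity argument or rigidity theorem is used.
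\end{abstract}

\section{Introduction}
Many time series are nonlinear measurements of a few hidden variables that influence one another over time. Before these influences can be studied, the variables must be recovered, and without further structure this is impossible \cite{hp}. Temporal dependence supplies such structure, and contrastive learning \cite{oord} is a standard way to exploit it.

The MuLTI framework of Huang et al.\ \cite{huang} trains an encoder and a causal transition jointly on multi-view data. Its main guarantee \cite[Theorem 1]{huang} says that an optimal encoder inverts the data generation up to an affine map, and that the optimal transition captures the true causal relations. The proof follows Zimmermann et al.\ \cite{zimmermann}: the loss tends to a cross-entropy, its minimizers preserve distances, and distance-preserving maps are affine.

This route meets two difficulties. First, for a general norm the last step carries most of the work. In the $\ell_1$ norm used by MuLTI, two points usually have infinitely many metric midpoints, so it is not evident that lines are mapped to lines. The Mazur--Ulam theorem \cite{mu}, cited in \cite{huang}, concerns bijections between whole spaces. On a convex body, the known argument first establishes surjectivity onto a convex body and then applies the local theorem of Mankiewicz \cite{mankiewicz}. Second, the loss compares an encoded state with a \emph{learned prediction}. This becomes a distance between two encoded states only once the prediction is known to be correct.

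In this paper, we prove the theorem in three steps:
1) Gibbs' inequality turns optimality into an identity between distances, as in \cite{zimmermann};
2) prediction errors would produce infinitely many disjoint sets, with volumes bounded away from zero, inside a bounded set;
3) the increments of the encoder are uniform on small balls, and comparing two variances shows that the encoder is affine.
Step 3 replaces both the surjectivity argument and the Mazur--Ulam--Mankiewicz theorem. Steps 1 and 3 already suffice for the model analyzed in \cite{huang}, which equates the learned prediction with the encoded true one. Step 2 shows that this equality can be deduced instead of assumed, provided positives and negatives are processed alike. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Methodology}
\subsection{Problem Formulation}\label{sec:setup}
Let $\Z\subset\R^d$ be a convex body, that is, a compact convex set with nonempty interior. Let $\lambda$ be the uniform law on $\Z$, and let $\delta(u,v)=\|u-v\|$ for an arbitrary norm. Write $z=z_t$ for the current latent state and $y=(z_{t-1},\dots,z_{t-L})\in\Z^L$ for its history. The views, taken together, are $g(z)$, where $g$ is continuous and injective. The noiseless causal transition is a continuous map $f^*$, and the true prediction is $w=f^*(y)$.

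The state $z$ has law $\lambda$. Given $z$, the history has density
\begin{equation}\label{eq:p}
 p(y\,|\,z)=\frac{e^{-\|z-f^*(y)\|}}{C_0(z)},
 \qquad C_0(z)=\int e^{-\|z-f^*(y)\|}\,\nu(dy),
\end{equation}
with respect to a law $\nu$ on histories under which $f^*(y)$ has law $\lambda$. This is the generative model of \cite{huang} with the history made explicit (Appendix~\ref{app:assumptions}). Let $\Y$ be the support of $\nu$. It is compact, and $f^*(\Y)=\Z$.

\subsection{Contrastive Learning Module}
A \emph{model} is a pair $(r,f)$ of continuous maps with values in $\R^d$, an encoder and a learned transition. Put
\[
 h=r\circ g,\qquad F(y)=f\big(h(z_{t-1}),\dots,h(z_{t-L})\big),\qquad
 s(z,y)=\|h(z)-F(y)\|/\mu,
\]
where $\mu>0$ is the temperature. With negatives $y_1,\dots,y_M$ drawn from $\nu$, independently of each other and of $(z,y)$, the objective is
\begin{equation}\label{eq:loss}
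 \Ls_{\rm contr}(r,f;\mu,M)=
 \E\left[-\log\frac{e^{-s(z,y)}}{e^{-s(z,y)}+\sum_{i=1}^M e^{-s(z,y_i)}}\right].
\end{equation}
Minimizing it for $M\to\infty$ means minimizing $\Ls_\infty=\lim_{M\to\infty}(\Ls_{\rm contr}-\log M)$. Each model defines a conditional density
\begin{equation}\label{eq:q}
 q(y\,|\,z)=\frac{e^{-s(z,y)}}{C(z)},\qquad C(z)=\int e^{-s(z,y)}\,\nu(dy).
\end{equation}
As in \cite{huang,zimmermann}, a class of models is \emph{expressive enough} if one of its members has $q=p$. One such model is $r=\mu g^{-1}$, $f=\mu f^*(\cdot/\mu)$.

\paragraph{Tied and free transitions}
Call a model \emph{tied} if $F=h\circ f^*$ on $\Y$. Huang et al.\ make this identification when they define their conditional density \cite[Appendix C.2]{huang}. For a tied model, each negative $F(y_i)$ is the encoding of a uniform latent state, so \eqref{eq:loss} is exactly their objective \cite[Eq.~(5)]{huang}. We allow any class of models, tied or not. For untied models it matters that the negatives pass through $f$: if only the positive does, the conclusion can fail (Appendix~\ref{app:negatives}).

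\subsection{Parametric causal transitions}
The case of interest in \cite{huang} is vector autoregression, where
\begin{equation}\label{eq:var}
 f^*(y)=\sum_{\tau=1}^L A_\tau z_{t-\tau},\qquad
 F(y)=\sum_{\tau=1}^L \hat A_\tau h(z_{t-\tau}).
\end{equation}
There the noise has a density at every step, so the history has a density on $\R^{dL}$. We include this in the meaning of the \emph{autoregressive case}.

\begin{theorem}[Contrastive minimizers identify the latent process]\label{thm:main}
Let $(r,f)$ minimize $\Ls_\infty$ over a class that is expressive enough. Then there are an invertible matrix $U$ and a vector $b$ such that
\begin{equation}\label{eq:conclusion}
 h(z)=Uz+b\ \text{ on }\Z,\qquad
 \|Uv\|=\mu\|v\|\ \text{ on }\R^d,\qquad
 F=h\circ f^*\ \text{ on }\Y.
\end{equation}
In the autoregressive case, $\hat A_\tau=UA_\tau U^{-1}$ for every lag $\tau$. Conversely, every member of the class that satisfies \eqref{eq:conclusion} is a minimizer.
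\end{theorem}

Thus $h$ is invertible and affine, and $f$ is the true transition in the learned coordinates. This is \cite[Theorem 1]{huang}, without its hypotheses that $g$ is differentiable and that $h$ takes values in $\Z$, and without any rank condition on the $A_\tau$. If $h(\Z)\subseteq\Z$ and $\mu=1$, then $h(\Z)$ is a closed subset of full volume, so $h$ is a bijection of $\Z$. The conjugation formula corrects the expression $A_\tau U^\top$ given in \cite{huang}.

For the $\ell_1$ norm, $U/\mu$ permutes the vertices $\pm e_i$ of the unit ball and so is a signed permutation matrix. Hence $(\hat A_\tau)_{ij}=\pm(A_\tau)_{\pi(i)\pi(j)}$ for one permutation $\pi$, and the lagged causal graph is recovered up to relabeling. The same holds for $\ell_p$ with $1\le p\le\infty$ and $p\ne2$, whose linear isometries are exactly the signed permutations \cite{liso}.

\subsection{Merge Operation}
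The theorem also yields the alignment of views in \cite[Theorem 2]{huang}. Let view $v$ be $g^v(z_{I_v})$, where $I_v$ is a set of coordinates, and let $I=\bigcap_v I_v$ have $d_c\ge1$ elements. MuLTI applies to each view a continuous encoder and then a doubly stochastic matrix $B^v$. Let $c^v$ be the first $d_c$ entries of the result. The average $c^*$ of the $c^v$ forms the first $d_c$ entries of $h$. With $|\cdot|$ the Euclidean norm and $\eta>0$, the merge loss is
\[
 \Ls_m=\sum_v\Big(\E|c^v-c^*|^2-\eta\sum_{i,j}B^v_{ij}\log B^v_{ij}\Big).
\]
Like the proof in \cite{huang}, we consider an optimum at which this loss vanishes.

\begin{corollary}[The shared components are aligned]\label{cor:merge}
If the minimizer in Theorem~\ref{thm:main} has $\Ls_m=0$, then each $B^v$ is a permutation matrix, and $c^v=U_cz_I+b_c$ with the same invertible $U_c$ and the same $b_c$ for all $v$.
\end{corollary}

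\section{Related Works}
\paragraph{Identifiability}
The closest earlier proof is that of Zimmermann et al.\ \cite[Theorem 5]{zimmermann}, for convex bodies and a differentiable encoder with no transition. Our Lemma~\ref{lem:gibbs} is their first step, which rests on the limit computed by Wang and Isola \cite{wang}. Matthes et al.\ \cite{matthes} treat more general domains and marginals, again through distance preservation by a single encoder. The two offsets in our Lemma~\ref{lem:packing} are modeled on theirs. Learned dynamics are identified by Gonz\'alez Laiz et al.\ \cite{laiz}, who obtain the same conjugation formula, and by Mikulasch and Zenke \cite{mikulasch}. Those results concern Gaussian or von Mises--Fisher noise, where state and prediction interact through an inner product. Our argument applies to every norm.

\paragraph{Affinity of isometries}
Mazur and Ulam \cite{mu} proved that a bijective isometry between real normed spaces is affine, and Mankiewicz \cite{mankiewicz} proved the same for a bijective isometry between convex bodies; see also \cite{hatori}. V\"ais\"al\"a \cite{vaisala} and Nica \cite{nica} gave very short proofs of the first result. These conjugate a reflection by the isometry, so they need its inverse, and they must be localized before they apply to a body. For the Euclidean norm, polarization suffices, even if distances are preserved only almost everywhere \cite{zg}. The statement of our Lemma~\ref{lem:affine} is therefore classical, and our contribution is its proof.

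Two familiar devices enter our argument. One is that a conditional expectation with the same second moment as the original variable must equal it. The other is the exchange of endpoints by which Monge showed that optimal transport paths do not cross (see \cite{villani}). We have not seen either used for the present purpose.

\section{Conclusion}
We have proved the identifiability theorem of MuLTI from Gibbs' inequality, the monotonicity of volume and one variance identity. The proof works directly on the convex body, treats all norms alike, and derives the correctness of the learned transition. Like the original theorem, it concerns exact minimizers of the population contrastive loss under a correctly specified norm.

\appendix
\section{Notations and Terminology}
\begin{center}
\begin{tabular}{lll}
\toprule
Here & In \cite{huang} & Meaning\\
\midrule
$z,\ y$ & $z_t,\ z_{H_t}$ & latent state and its history\\
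$f^*,\ f$ & both $f$ & true and learned transitions\\
$w=f^*(y)$ & $\tilde z_t$ & true noiseless prediction\\
$F(y)$ & $f(h(z_{H_t}))$ & learned prediction\\
$\|u-v\|$ & $\delta(u,v)$ & distance in the given norm\\
\bottomrule
\end{tabular}
\end{center}
Balls, lengths and distances refer to $\|\cdot\|$. The Euclidean norm $|\cdot|$ is used only for second moments, and $\vol$ is Lebesgue measure.

\section{Proofs}\label{app:proofs}
\subsection{Assumptions}\label{app:assumptions}
\paragraph{Data-generating Process}
In \cite[Appendix C.1]{huang}, $z$ is uniform, it depends on the past through $w=f^*(y)$, and $w$ given $z$ has density proportional to $e^{-\|z-w\|}$ on $\Z$. Let $\kappa_w$ be the conditional law of $y$ given $w$, and set $\nu=\int\kappa_w\,\lambda(dw)$. Then $f^*(y)$ is uniform under $\nu$, and the law of $y$ given $z$ is proportional to
\[
 \int e^{-\|z-w\|}\kappa_w(dy)\,\lambda(dw)=e^{-\|z-f^*(y)\|}\,\nu(dy).
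\]
This is \eqref{eq:p}. Huang et al.\ also take the marginal of $w$ to be uniform, which would make $\nu$ the marginal of $y$. We do not need this.

\paragraph{Model}
The maps $r$ and $f$ are neural networks in \cite{huang}, and we use only their continuity. Some such condition is necessary for a conclusion at every point, since the loss ignores null sets.

\subsection{Proof of Theorem \ref{thm:main}}
We use one standard property of volume.
\begin{quote}
\textbf{(V)} If $K\subset\R^d$ is compact and $T:K\to\R^d$ does not increase distances, then $\vol T(K)\le\vol K$.
\end{quote}
Indeed, $T$ does not increase diameters, so it does not increase the $d$-dimensional Hausdorff measure defined by the norm. That measure is translation invariant, and by equivalence of norms it is positive and finite on the unit cube. It is therefore a constant multiple of $\vol$. Applying (V) to $T$ and to $T^{-1}:T(K)\to K$ shows that distance-preserving maps preserve volume.

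\begin{lemma}[Minimizers match the conditional density; after \cite{wang,zimmermann}]\label{lem:gibbs}
In a class that is expressive enough, the minimizers of $\Ls_\infty$ are exactly the models with $q=p$ on $\Z\times\Y$.
\end{lemma}
\begin{proof}
We have
\[
 \Ls_{\rm contr}-\log M=\E\,s(z,y)+\E\log\frac{e^{-s(z,y)}+\sum_{i=1}^M e^{-s(z,y_i)}}{M}.
\]
The fraction lies in $[e^{-\max s},2]$ and tends almost surely to $C(z)$ by the law of large numbers. By bounded convergence,
\[
 \Ls_\infty=-\E\log q=-\E\log p+\E\log(p/q).
\]
By Gibbs' inequality, the last term is nonnegative and vanishes exactly when $q=p$ almost everywhere for $\lambda\otimes\nu$. Both densities are continuous, so this means $q=p$ on the support $\Z\times\Y$. By hypothesis some member of the class attains this.
\end{proof}

\begin{lemma}[The learned prediction is correct]\label{lem:packing}
Let $h:\Z\to\R^d$ and $F:\Y\to\R^d$ be continuous, and suppose that for some functions $\alpha,\beta$,
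\begin{equation}\label{eq:match}
 \|h(z)-F(y)\|=\|z-f^*(y)\|+\alpha(z)+\beta(y)\qquad\text{on }\Z\times\Y.
\end{equation}
Then $F=h\circ f^*$, and $h$ preserves distances.
\end{lemma}
\begin{proof}
Take $y,y'\in\Y$ and put $w=f^*(y)$, $w'=f^*(y')$. Four instances of \eqref{eq:match} give
\begin{equation}\label{eq:four}
\begin{split}
 2\|w-w'\|={}&\|h(w)-F(y')\|+\|h(w')-F(y)\|\\
 &-\|h(w)-F(y)\|-\|h(w')-F(y')\|.
\end{split}
\end{equation}
If $F=h\circ f^*$, this says that $h$ preserves distances on $f^*(\Y)=\Z$. For a tied model the proof ends here.

In general, let $S_y$ be the segment from $h(w)$ to $F(y)$, and take $u\in S_y$ and $u'\in S_{y'}$. Bound the first two distances on the right of \eqref{eq:four} by the paths $h(w),u,u',F(y')$ and $h(w'),u',u,F(y)$. Together these traverse each of $S_y,S_{y'}$ once and $[u,u']$ twice. Hence
\begin{equation}\label{eq:apart}
 \|w-w'\|\le\|u-u'\|.
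\end{equation}
Fix $\ell>0$, and let $N$ be the compact set of $y$ for which $S_y$ has length at least $\ell$. For $\rho\in[0,\ell]$, form the compact set
\[
 E_\rho=\Big\{h(w)+\rho\,\frac{F(y)-h(w)}{\|F(y)-h(w)\|}\ :\ y\in N,\ w=f^*(y)\Big\}.
\]
By \eqref{eq:apart}, a point $u$ of a segment determines $w$, and hence $\rho=\|u-h(w)\|$. So the sets $E_\rho$ are disjoint. Also by \eqref{eq:apart}, the map $u\mapsto w$ from $E_\rho$ onto $f^*(N)$ does not increase distances, so $\vol E_\rho\ge\vol f^*(N)$ by (V). These infinitely many sets lie in one bounded set, which forces $\vol f^*(N)=0$. Thus $\nu(N)\le\lambda(f^*(N))=0$. As $\ell$ is arbitrary, $F=h\circ f^*$ holds $\nu$-almost everywhere, and on $\Y$ by continuity.
\end{proof}

\begin{lemma}[Distance-preserving maps are affine]\label{lem:affine}
Every distance-preserving map $h:\Z\to\R^d$ is affine.
\end{lemma}
\begin{proof}
Let $\Ball$ be a closed ball of positive radius centered at $0$, and let $\xi,\zeta$ be independent and uniform on $\Ball$. Whenever $x+\Ball\subseteq\Z$, the map $v\mapsto h(x+v)-h(x)$ sends $\Ball$ into $\Ball$ and preserves distances. It therefore preserves volume, and its image has full volume in $\Ball$. So
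\begin{equation}\label{eq:uniform}
 h(x+\xi)-h(x)\ \text{ is uniform on }\Ball,
 \qquad\text{and in particular}\qquad \E\,h(x+\xi)=h(x).
\end{equation}
Now let $z+2\Ball\subseteq\Z$, and compare the increments
\[
 P=h(z+\zeta)-h(z),\qquad Q=h(z+\xi+\zeta)-h(z+\xi).
\]
By the first part of \eqref{eq:uniform}, both are uniform on $\Ball$ (for $Q$, condition on $\xi$). By the second part, applied at $z+\zeta$ and at $z$, we have $\E[Q\,|\,\zeta]=P$. Therefore
\[
 \E|Q-P|^2=\E|Q|^2-\E|P|^2=0.
\]
By continuity, $Q=P$ for all values $\xi,\zeta\in\Ball$. Taking $\zeta=v$ and $\xi=-v$ gives
\[
 h(z)-h(z-v)=h(z+v)-h(z)\qquad(v\in\Ball).
\]
One ball $\Ball$ serves for all points $z$ of a given segment in the interior of $\Z$. So $h$ maps every sufficiently fine equal subdivision of that segment to an arithmetic progression. By continuity, $h$ is affine on the segment, and hence on $\Z$.
\end{proof}

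\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:gibbs}, $q=p$. Taking logarithms shows that $h/\mu$ and $F/\mu$ satisfy \eqref{eq:match}, with $\alpha=\log(C_0/C)$ and $\beta=0$. By Lemma~\ref{lem:packing}, $F=h\circ f^*$ and $h/\mu$ preserves distances. By Lemma~\ref{lem:affine}, $h(z)=Uz+b$. Since $\Z$ has interior, $\|Uv\|=\mu\|v\|$ for all small $v$, and so for all $v$. In particular $U$ is invertible.

In the autoregressive case, $F=h\circ f^*$ reads
\[
 \sum_{\tau=1}^L\hat A_\tau(Uz_{t-\tau}+b)=U\sum_{\tau=1}^L A_\tau z_{t-\tau}+b\qquad\text{on }\Y.
\]
The history has a density, so $\Y$ lies in no hyperplane. Comparing coefficients gives $\hat A_\tau U=UA_\tau$.

Conversely, \eqref{eq:conclusion} gives $s(z,y)=\|z-f^*(y)\|$. Hence $q=p$, and Lemma~\ref{lem:gibbs} applies.
\end{proof}

\subsection{Proof of Corollary \ref{cor:merge}}
\begin{proof}
All terms of $\Ls_m$ are nonnegative, so all vanish. Thus $B^v$ has entries in $\{0,1\}$ and is a permutation matrix, and $c^v=c^*$ on $\Z$ by continuity. By Theorem~\ref{thm:main}, $c^*=Wz+b_c$, where $W$ consists of the first $d_c$ rows of $U$ and has rank $d_c$. If $j\notin I$, some $c^v$ does not depend on $z_j$. Varying $z_j$ at an interior point of $\Z$ shows that column $j$ of $W$ is zero. The remaining $d_c$ columns form the invertible matrix $U_c$.
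\end{proof}

\subsection{The Choice of Negatives}\label{app:negatives}
\paragraph{The prediction as anchor}
Huang et al.\ also describe their objective through the conditional law of the state given the history. Theorem~\ref{thm:main} holds in that form too. Let $y$ have law $\nu$, and let $z$ given $y$ have $\lambda$-density proportional to $e^{-\|z-f^*(y)\|}$. Use the negative scores $s(z_i,y)$ with independent uniform $z_i$, and normalize $q$ over $z$. Lemma~\ref{lem:gibbs}, with the two variables exchanged, gives \eqref{eq:match} for $h/\mu$ and $F/\mu$ with $\alpha=0$. The rest of the proof is unchanged.

\paragraph{A free transition applied only to the positive}
One could instead read \cite[Eq.~(5)]{huang} with anchor $h(z)$, an unconstrained positive $F(y)$, and negatives $h(z_i)$. The limit is then in general not a cross-entropy, and the conclusion can fail.

To see this, take $d=L=\mu=1$, $\Z=[-\frac18,\frac18]$, $\nu=\lambda$, and $g=f^*=\mathrm{id}$ in Section~\ref{sec:setup}. Consider all $1$-Lipschitz maps $h:\Z\to\Z$ and all $f(u)=\theta u$ with $|\theta|\le1$. This class is compact and contains the truth. The limiting loss
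\[
 \E|h(z)-\theta h(y)|+\E\log\int e^{-|h(z)-h(z')|}\,\lambda(dz')
\]
is continuous on it, so minimizers exist. A model that identifies the process has $h(z)=kz+b$ with $k\ne0$, and $\theta=1$. Its first term is $|k|\,\E|z-y|$. Since $p(y\,|\,z)\ge e^{-1/4}>\frac34$, and two independent uniform points of $\Z$ have mean distance $\frac1{12}$,
\[
 \E|z-y|>\tfrac34\cdot\tfrac1{12}=\tfrac1{16}=\E|z|.
\]
Replacing $b$ and $\theta$ by $0$ therefore lowers the first term and leaves the second unchanged. So no minimizer of this variant identifies the process.

\end{document}
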